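# Sharp Lower Bounds for Error Coefficients of $q$-ary Griesmer Codes via Interpolation and Incidences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error coefficient $A_d$ of an $[n,k,d]_q$ linear code counts its codewords of weight $d$. Let $t\in\{1,\dots,q\}$ be congruent to $d$ modulo $q$. We prove that every code of dimension $k\ge2$ meeting the Griesmer bound has $A_d\ge(q-1)\binom{t+k-1}{t}$. Equality holds exactly for MDS codes juxtaposed with simplex codes.

Two further bounds and a construction from additive subgroups treat other residues of $d$. Let $k=3$, $d>(q-1)q^2$ and $d\equiv aq+t\pmod{q^2}$ with $1\le a,t\le q-1$. The least value of $A_d/(q-1)$ among Griesmer codes is $(1+o(1))q(t+1)$ when $at/q\to\infty$. It has order $\sqrt{aq}$ when $t$ and the characteristic are fixed. The known residual-code bound is $t(a+2)+1$. Both results have analogues in every higher dimension.

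The answer also depends on the arithmetic of the field. For $a=1$ and $t=\lfloor\sqrt q\rfloor-1$, it is at most $2q$ when $q$ is a power of $4$, and $\Omega(q^{23/22})$ when $q$ is prime.

## I. Introduction

Let $q=p^f$ with $p$ prime. The length of an $[n,k,d]_q$ linear code $C$ obeys the Griesmer bound [2], [3],
$$n\ge g_q(k,d):=\sum_{i=0}^{k-1}\lceil d/q^i\rceil ,$$
and $C$ is a *Griesmer code* if equality holds. Codes with equal parameters can differ in their *error coefficient* $A_d(C)$, the number of codewords of weight $d$. This number controls the leading term of the union bound on the frame error rate. A distance-optimal code that minimizes it is called *AFER-optimal* (asymptotic frame error rate optimal) [4].

Solé et al. [5] bounded error coefficients by linear programming, and Li et al. [6] used shortening and extension. Guan, Li, Luo, Ma and Wang [1] gave five iterative lower bounds for Griesmer optimal codes. They settled dimension two over every field, and reported a gap of at most $2$ for binary codes of dimension at most five. This leaves open how close such bounds are over larger fields, already in dimension three.

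Let $E_q(k,d)$ be the least value of $A_d(C)/(q-1)$ over all $[g_q(k,d),k,d]_q$ codes, or $\infty$ if there is none. Let $\langle d\rangle_i$ be the integer in $\{1,\dots,q^i\}$ congruent to $d$ modulo $q^i$, and put
$$t=\langle d\rangle_1,\qquad d_0=\langle d\rangle_{k-1}.$$
If $d_0\ne t$, there are unique integers $j$ and $a$ with
$$\langle d\rangle_j=aq^{j-1}+t,\qquad 2\le j\le k-1,\quad 1\le a\le q-1 .$$
We then say that $d$ has *type* $(j,a,t)$, and we write $B=\binom{t+j-1}{t}$. We call $d$ *large* if $d>(k-2)(q-1)q^{k-1}$.

For $k=3$ and $d_0=aq+t$ with $t\le q-1$ and $0\le a\le q-2$, the bounds of [1] together give
$$E_q(3,d)\ge t(a+2)+1. \tag{1}$$
This is the value of their first and fourth bounds, and the other three do not apply. For $d_0=t$ and any $k$, their first bound gives $(k-1)t+1$.

**Our Contributions**

1. We prove $E_q(k,d)\ge\binom{t+k-1}{t}$ for all $q$, $d$ and $k\ge2$, and classify the codes attaining this value (Theorem 1). This determines $E_q(k,d)$ whenever $d_0=t$ and a $[t+k-1,k,t]_q$ MDS code exists. In particular, (1) can be too small by a factor exceeding $q/4$.

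2. For large $d$ of type $(j,a,t)$ with $t+j\le q+1$, we prove (Corollary 1)
$$1-(k-j)\sqrt{\frac q{aB}}\ \le\ \frac{E_q(k,d)}{q^{k-j}B}\ \le\ 1 .$$
For fixed $k$, this is an asymptotic formula when $aB/q\to\infty$. For $j=2$ and fixed $p$, the threshold is sharp: the ratio tends to $0$ when $aB/q\to0$.

3. Under the same assumptions with $j=k-1$, we show that $E_q(k,d)$ has order $d_0^{1/(k-1)}$ for fixed $k$, $t$ and $p$ (Corollary 2). In dimension three, we separate prime fields from fields of order $4^e$ by a power of $q$ (Theorem 6). Our construction also corrects two binary values in [1] (Example 2).

We treat Griesmer codes only. These include all Griesmer optimal codes with $q\nmid d$.

The proofs draw on the following earlier ideas.

- Our starting point is Ward's count of the points of maximum multiplicity [7].
- Theorem 1 extends the known fact that a Griesmer code is spanned by its minimum-weight codewords (see [10]). Its proof uses the polynomial method in the manner of Dvir [11]. Landjev [12] used polynomials to study the divisibility of Griesmer codes.
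- The equality case adapts the maximal-hyperplane argument from multivariate interpolation [13], [14].
- Theorem 2 uses the standard point–hyperplane incidence estimate [15], [16].
- Our construction extends those of Solomon–Stiffler [3] and Belov type [17]. Following Landjev and Vandendriessche [18], Zhang and Liang [19] used additive subgroups of the dual plane, with weights at infinity, to control the divisors of Griesmer codes.

**Organization**

Section II collects the tools. Section III proves the lower bounds. Section IV gives the constructions and compares them with the bounds. Section V lists open questions.

## II. Preliminaries

### A. Finite geometry

Let $\mathcal P_k$ be the point set of $PG(k-1,q)$, and let $v_k=(q^k-1)/(q-1)$. For a function $G:\mathcal P_k\to\mathbb Z$ and $x\in\mathbb F_q^k$, put
$$|G|=\sum_P G(P),\qquad wt_G(x)=\sum_{P:\ x\cdot P\ne0}G(P).$$
We identify a set of points with its indicator function. The set $\mathcal P_k$ gives the simplex code, whose nonzero weights all equal $q^{k-1}$.

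A Griesmer code $C$ has no zero coordinate. The columns of a generator matrix therefore define a multiset $\aleph:\mathcal P_k\to\mathbb N_0$, and the codeword with message $x$ has weight $wt_\aleph(x)$. We identify codewords with their messages.

Let $Z(C)$ be the set of projective points spanned by codewords of weight $d$, so that $A_d(C)=(q-1)|Z(C)|$. For a subspace $H$ of $C$, we write $Z(C)\cap H$ for the points of $Z(C)$ lying in $H$.

With $s=\lceil d/q^{k-1}\rceil$ we have
$$d=(s-1)q^{k-1}+d_0,\qquad g_q(k,d)=(s-1)v_k+g_q(k,d_0). \tag{2}$$
A point $P$ with $\aleph(P)=s$ is an *endpoint*.

**Lemma 1** (see [7, Lemma 11] and [8, Theorem 3.3, Proposition 4.7]). *Let $C$ be an $[n,k,d]_q$ Griesmer code with $k\ge2$ and with $N$ endpoints.*

1. *For each endpoint $P$, the hyperplane $C_P=\{x:x\cdot P=0\}$ is a $[g_q(k-1,d),k-1,d]_q$ code after its zero coordinates are deleted.*
2. *We have $N\ge g_q(k,d_0)\ge d_0+k-1\ge t+k-1$. If $N=g_q(k,d_0)$, then every other point has multiplicity $s-1$.*

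*Proof.* For any point $P$, the subcode $C_P$ gives an $[n-\aleph(P),k-1,\ge d]_q$ code. Hence $\aleph(P)\le n-g_q(k-1,d)=s$. If equality holds, the minimum distance of $C_P$ is exactly $d$, because $g_q(k-1,\cdot)$ is strictly increasing. This proves the first statement.

By (2), $\sum_P(\aleph(P)-s+1)=g_q(k,d_0)$. Each endpoint contributes $1$ to this sum, and every other point contributes at most $0$. The second statement follows. ∎

We call the subcodes $C_P$ in Lemma 1 the *endpoint hyperplanes*. Distinct endpoints give distinct hyperplanes.

### B. Signed multisets

**Definition 1.** Let $1\le\delta\le q^{k-1}$. A function $G:\mathcal P_k\to\mathbb Z$ is a *signed Griesmer multiset of distance $\delta$* if $|G|=g_q(k,\delta)$ and $\min_{x\ne0}wt_G(x)=\delta$. We write $Z(G)$ for the set of points $\langle x\rangle$ with $wt_G(x)=\delta$.

**Lemma 2.** *If such a $G$ satisfies $G\ge-m$ everywhere for an integer $m\ge0$, then $G+m\mathcal P_k$ defines a Griesmer code of minimum distance $mq^{k-1}+\delta$ and error coefficient $(q-1)|Z(G)|$.*

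*Proof.* The multiplicities are nonnegative, and the weight of every nonzero message increases by $mq^{k-1}$. The length meets the Griesmer bound by (2). ∎

### C. Determining sets

A *form* on a vector space $V$ is a homogeneous polynomial in coordinates on $V$. It is zero only if all its coefficients are zero.

**Definition 2.** A set $Y$ of projective points of $V$ is *$m$-determining in $V$* if no nonzero form of degree $m$ on $V$ vanishes on $Y$.

A set is $1$-determining exactly when it spans $V$.

**Lemma 3.** *Let $Y$ be $m$-determining in $V$.*

1. *$|Y|\ge\binom{m+\dim V-1}{m}$.*
2. *If $m\ge1$ and $H$ is a hyperplane of $V$, then $Y\setminus H$ is $(m-1)$-determining in $V$.*

*Proof.* Each point imposes one linear condition on the space of forms of degree $m$, which gives the first statement. For the second, let $H=\ker\ell$. If a form $F$ of degree $m-1$ vanishes on $Y\setminus H$, then $\ell F$ vanishes on $Y$. Hence $F=0$. ∎

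## III. Lower bounds for error coefficients of Griesmer codes

The main recursion of [1] counts minimum-weight codewords through one residual code. We instead use all endpoint hyperplanes at once. No result in this section requires $d$ to be large.

### A. The interpolation bound

**Theorem 1.** *Let $C$ be an $[n,k,d]_q$ Griesmer code with $k\ge2$. Then $Z(C)$ is $t$-determining in $C$, and*
$$A_d(C)\ge(q-1)\binom{t+k-1}{t}. \tag{3}$$
*Equality holds if and only if $C$ is equivalent to the juxtaposition of a $[t+k-1,k,t]_q$ MDS code and $s-1$ simplex codes.*

*Proof.* We prove the first assertion by induction on $k$. It also holds for $k=1$, where $Z(C)$ is the unique point.

Let $k\ge2$, and let $F$ be a form of degree $t$ vanishing on $Z=Z(C)$. Let $H_1,\dots,H_N$ be the endpoint hyperplanes. Each is a Griesmer code with the same minimum distance $d$. By induction, $Z\cap H_l$ is $t$-determining in $H_l$, so $F$ restricts to the zero form on $H_l$. Thus $F$ is divisible by $N$ pairwise nonproportional linear forms. Lemma 1 gives $N\ge t+k-1>t$, so $F=0$. Inequality (3) now follows from Lemma 3.

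Suppose that equality holds in (3). Put $Z_0=Z$ and $Z_i=Z_{i-1}\setminus H_i$. Repeated use of Lemma 3 shows the following for $0\le i\le t-1$:

- $Z_i$ is $(t-i)$-determining in $C$;
- $Z_i\cap H_l$ is $(t-i)$-determining in $H_l$ for every $l>i$.

The second property gives $|Z_{i+1}|\le|Z_i|-\binom{t-i+k-2}{k-2}$. Starting from $|Z_0|=\binom{t+k-1}{k-1}$, Pascal's rule yields
$$|Z_i|\le\binom{t-i+k-1}{k-1}\qquad(0\le i\le t-1).$$
In particular $|Z_{t-1}|\le k$. Since $Z_{t-1}$ spans $C$, it consists of $k$ independent points. Each $H_l$ with $l\ge t$ is spanned by $k-1$ of these points, so $N-(t-1)\le k$.

All inequalities in Lemma 1(2) are therefore equalities. Hence $d_0=t$ and $\aleph=(s-1)\mathcal P_k+K$ for a set $K$ of $t+k-1$ points. By (2), $\min_{x\ne0}wt_K(x)=t$, so $K$ defines a $[t+k-1,k,t]_q$ code.

Conversely, such an MDS code meets the Griesmer bound and has $(q-1)\binom{t+k-1}{t}$ codewords of weight $t$ [20, Ch. 11]. Lemma 2 completes the proof. ∎

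**Example 1.** A $[t+k-1,k,t]_q$ code exists if $t\le2$, and also if $t+k\le q+2$ (extended Reed–Solomon codes). In these cases, for every $m\ge0$, the AFER-optimal
$$[\,mv_k+t+k-1,\ k,\ mq^{k-1}+t\,]_q$$
codes have error coefficient exactly $(q-1)\binom{t+k-1}{t}$. For $q=2$, this extends the values $3,4,5$ and $6,10,15$ in [1, Tables I–III] to $k$ and $\binom{k+1}2$ in every dimension. For $k=3$ and $t=q-1$ we get $E_q(3,d)=q(q+1)/2$, whereas (1) gives $2q-1$.

### B. The incidence bound

The next bound passes from dimension $k-1$ to dimension $k$ and keeps the minimum distance fixed.

**Theorem 2.** *Let $k\ge3$, let $M$ be a real number with $0<M\le E_q(k-1,d)$, and put $\theta=d_0M/q^{k-1}$. Then*
$$E_q(k,d)\ge qM\max\left\{1-\frac1{\sqrt\theta},\ \frac{\theta}{1+2\theta}\right\}.$$

*Proof.* Let $C$ be a $[g_q(k,d),k,d]_q$ code. Put $z=|Z(C)|$ and $x=z/(qM)$. We may assume $x<1$. For a hyperplane $H$ of $C$, let $z_H=|Z(C)\cap H|$. Double counting gives
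$$\sum_Hz_H=zv_{k-1},\qquad\sum_Hz_H(z_H-1)=z(z-1)v_{k-2}.$$
The mean of $z_H$ is $\mu=zv_{k-1}/v_k<z/q=xM$. Since $v_{k-1}^2\ge v_kv_{k-2}$,
$$\sum_H(z_H-\mu)^2=zq^{k-2}+z^2\left(v_{k-2}-\frac{v_{k-1}^2}{v_k}\right)\le zq^{k-2}.$$
By Lemma 1, at least $d_0$ hyperplanes have $z_H\ge M$. Hence $d_0M^2(1-x)^2\le q^{k-1}Mx$, that is,
$$\theta(1-x)^2\le x .$$
The first bound follows from $x<1$. The second follows from $(1-x)^2\ge1-2x$. ∎

**Theorem 3.** *If $d$ has type $(j,a,t)$, then*
$$E_q(k,d)\ge q^{k-j}B\left(1-(k-j)\sqrt{\frac q{aB}}\right).$$

*Proof.* Put $\varepsilon=\sqrt{q/(aB)}$ and $x_i=1-(i-j)\varepsilon$. We show that $E_q(i,d)\ge x_iq^{i-j}B$ for $j\le i\le k$. The case $i=j$ is Theorem 1.

Let $i>j$. The claim is trivial if $x_{i-1}\le0$, so assume $0<x_{i-1}\le1$. Apply Theorem 2 in dimension $i$ with $M=x_{i-1}q^{i-1-j}B$. Since $\langle d\rangle_{i-1}\ge\langle d\rangle_j\ge aq^{j-1}$, we have $\theta\ge x_{i-1}/\varepsilon^2$. Therefore
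$$E_q(i,d)\ge q^{i-j}B\left(x_{i-1}-\varepsilon\sqrt{x_{i-1}}\right)\ge x_iq^{i-j}B.\qquad∎$$

### C. The spanning bound

When $\theta$ is very small, it is better to count the bases of the endpoint hyperplanes.

**Theorem 4.** *For $k\ge3$ and every $d$,*
$$E_q(k,d)\ge\binom{t+k-3}{k-2}\,d_0^{1/(k-1)}.$$

*Proof.* Put $b=\binom{t+k-3}{k-2}$, and let $H$ be an endpoint hyperplane of a Griesmer code $C$. By Theorem 1 and Lemma 3, at least $b$ points of $Z(C)\cap H$ lie outside any given hyperplane of $H$.

We can thus choose $k-1$ independent points of $Z(C)\cap H$ one at a time, with at least $b$ choices at each step. Each resulting ordered tuple spans $H$, so different hyperplanes give different tuples. There are at least $d_0$ endpoint hyperplanes, and hence $|Z(C)|^{k-1}\ge d_0b^{k-1}$. ∎

## IV. Griesmer codes with small error coefficients

### A. Lifting by an additive subgroup

For an additive subgroup $U$ of $\mathbb F_q^{k-1}$ and $\xi\in\mathbb F_q^{k-1}$, write $\xi U=\{\xi\cdot u:u\in U\}$. The size of this subgroup of $\mathbb F_q$ depends only on $\langle\xi\rangle$.

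**Proposition 1.** *Let $k\ge3$, and let $G'$ be a signed Griesmer multiset on $\mathcal P_{k-1}$ of distance $\delta'$, with $G'\ge-m$ for some $m\ge0$. Let $\delta=aq^{k-2}+\delta'$ with $0\le a\le q-1$. Let $U$ be an additive subgroup of $\mathbb F_q^{k-1}$ with $|U|\ge\delta$.*

*Then there is a signed Griesmer multiset $G$ on $\mathcal P_k$ of distance $\delta$, with $G\ge-m-(q-1)$ and*
$$|Z(G)|=\eta+\sum_{\langle\xi\rangle\in Z(G')}|\xi U|,$$
*where $\eta=1$ if $|U|=\delta$ and $\eta=0$ otherwise.*

*Proof.* Identify $\mathcal P_{k-1}$ with the hyperplane of points $(0:u)$ in $\mathcal P_k$. Write $[P]$ for the indicator of a point $P$, and define
$$G=G'+a\mathcal P_{k-1}+\sum_{u\in U}[(1:u)]-\sum_{u\in U\setminus\{0\}}[(0:u)].$$
Each point is subtracted at most $q-1$ times. Moreover,
$$|G|=g_q(k-1,\delta')+av_{k-1}+1=g_q(k,\delta).$$

Let $x=(c,\xi)\ne0$. If $\xi=0$, then $wt_G(x)=|U|\ge\delta$. This accounts for $\eta$. If $\xi\ne0$, then
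$$wt_G(x)=wt_{G'}(\xi)+aq^{k-2}+|\{u\in U:\xi\cdot u=0\}|-|\{u\in U:\xi\cdot u=-c\}|.$$
The map $u\mapsto\xi\cdot u$ is additive. So the difference of the last two terms is zero if $c\in\xi U$, and positive otherwise. Thus $wt_G(x)\ge\delta$, with equality exactly when $\langle\xi\rangle\in Z(G')$ and $c\in\xi U$. ∎

**Example 2.** Let $q=2$, $k=5$ and $a=0$. Let $G'$ be the $[7,4,3]_2$ Hamming code, and let $U$ be the annihilator of two of its codewords of weight $3$. Then $|U|=4$ and $|Z(G)|=2+2\cdot5=12$. For the extended Hamming code and the same $U$, we get $|Z(G)|=1+3+2\cdot11=26$. By Lemma 2, for every $m\ge1$ there are binary codes with parameters
$$[31m+8,5,16m+3],\ A_d=12,\qquad\text{and}\qquad[31m+9,5,16m+4],\ A_d=26 .$$
The July 2025 version of [1] lists $13$ and $27$ as the optimal values in its Table IV.

The values $12$ and $26$ are in fact optimal. In a binary Griesmer code with $4\mid d$, all weights are divisible by $4$ [9, Theorem 1]. In a $[31m+9,5,16m+4]_2$ code, the differences $wt(x)-d$ over nonzero $x$ sum to $16n-31d=20$. So at most five are positive, and $A_d\ge26$.

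Over the $16$ codewords that are nonzero in a given coordinate, these differences sum to a multiple of $8$, and hence to at most $16$. At least $12$ of those codewords therefore have weight $d$. Applying this to the parity coordinate of an extended $[31m+8,5,16m+3]_2$ code shows that the unextended code has $A_d\ge12$.

### B. Codes from Reed–Solomon codes

**Theorem 5.** *Let $d$ be large and of type $(j,a,t)$ with $t+j\le q+1$, and put $\delta=aq^{j-1}+t$. Then $E_q(k,d)\le q^{k-j-1}B\,w$ for each of the following values of $w$.*

1. *$w=q$.*
2. *$w=p\,(t+j-1)^{(j-1)/2}\,\delta^{1/j}$.*
3. *Any power $w$ of $p$ with $y\le w\le q$ and $y^{j-1}w>\delta$, provided that $\mathbb F_q$ has a subfield of order $r\ge t+j-1$ and $y$ is a power of $r$.*

*Proof.* Choose $T\subseteq\mathbb F_q$ with $|T|=t+j-1$. Let $G'$ consist of the points $(1:\alpha:\dots:\alpha^{j-1})$ with $\alpha\in T$. This is a Reed–Solomon code of distance $t$. The set $Z(G')$ consists of the $B$ coefficient vectors $\xi=(\xi_0,\dots,\xi_{j-1})$ of the polynomials
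$$\prod_{\alpha\in I}(X-\alpha),\qquad I\subseteq T,\quad|I|=j-1 .$$

It suffices to find $T$ and an additive subgroup $U$ of $\mathbb F_q^j$ such that
$$|U|>\delta\quad\text{and}\quad|\xi U|\le w\ \text{ for all }\langle\xi\rangle\in Z(G'). \tag{4}$$
Indeed, Proposition 1 then gives a signed Griesmer multiset in dimension $j+1$, of distance $\langle d\rangle_j$, with $|Z|\le Bw$. Apply the proposition another $k-j-1$ times, taking the whole space as the subgroup, to reach the distances $\langle d\rangle_{j+1},\dots,\langle d\rangle_{k-1}$. Since $t\le q-1$, none of these distances is divisible by $q$. So $\eta=0$ each time, and each step multiplies $|Z|$ by $q$. The final multiplicities are at least $-(k-j)(q-1)$. As $d$ is large, Lemma 2 applies with $m=s-1$.

**Case 1.** Take any $T$ and $U=\mathbb F_q^j$.

**Case 2.** Write $\mathbb F_q=\mathbb F_p(\omega)$. Let $S_h$ be the $\mathbb F_p$-span of $1,\omega,\dots,\omega^{h-1}$, with $S_h=\{0\}$ for $h\le0$. Choose $b\ge0$ with $p^b<t+j-1\le p^{b+1}$, and take $T\subseteq S_{b+1}$. Then $\xi_i\in S_{b(j-1-i)+1}$.

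Let $L$ be the least integer with $p^{\,jL-bj(j-1)/2}>\delta$. Then $L\ge1$, and minimality gives
$$p^L\le p\cdot p^{\,b(j-1)/2}\,\delta^{1/j}\le w .$$
If $L>f$, then $w>q$ and Case 1 applies. Otherwise take
$$U=\prod_{i=0}^{j-1}S_{L-b(j-1-i)} .$$
We have $|U|\ge p^{\,jL-bj(j-1)/2}>\delta$ and $\xi U\subseteq S_L$, so (4) holds.

**Case 3.** Take $T\subseteq\mathbb F_r$. Let $A$ be an $\mathbb F_r$-subspace of $\mathbb F_q$ of order $y$, and let $A'\supseteq A$ be an additive subgroup of order $w$. Put $U=A^{j-1}\times A'$, so that $|U|>\delta$. All $\xi_i$ lie in $\mathbb F_r$ and $\xi_{j-1}=1$. Hence $\xi U=A'$, and (4) holds. ∎

### C. Tightness of the bounds

**Corollary 1.** *Let $d$ be large and of type $(j,a,t)$ with $t+j\le q+1$. Then*
$$1-(k-j)\sqrt{\frac q{aB}}\ \le\ \frac{E_q(k,d)}{q^{k-j}B}\ \le\ 1 .$$
*If $j=2$, the ratio is also at most $p\sqrt{2aB/q}$.*

*Proof.* The displayed bounds are Theorem 3 and Theorem 5(1). For $j=2$, apply Theorem 5(2) with $B=t+1$ and $\delta\le2aq$. ∎

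**Corollary 2.** *Let $d$ be large and of type $(k-1,a,t)$ with $t+k\le q+2$. Then*
$$\frac t{t+k-2}\ \le\ \frac{E_q(k,d)}{B\,d_0^{1/(k-1)}}\ \le\ p\,(t+k-2)^{(k-2)/2}.$$

*Proof.* Apply Theorem 4 and Theorem 5(2), noting that $\binom{t+k-3}{k-2}=Bt/(t+k-2)$. ∎

Corollary 1 shows that the first bound of Theorem 2 is asymptotically attained. The next two examples show the same for Theorem 4 and for the second bound of Theorem 2. In both, $d$ is large.

**Example 3.** Fix $k\ge3$. Let $q=r^k$, $t\le r-k+2$ and $d_0=(r-1)q^{k-2}+t$. Theorem 4 and Theorem 5(3), with $y=w=r^{k-1}$, give
$$\frac t{t+k-2}\left(1-\frac1r\right)^{1/(k-1)}\le\frac{E_q(k,d)}{B\,r^{k-1}}\le1 .$$
The left side tends to $1$ as $t\to\infty$.

**Example 4.** Let $k=3$, let $\mathbb F_r$ be a proper subfield of $\mathbb F_q$, and let $d_0=aq+r-1$. Suppose that $a+1\ge2$ is a power of $p$ with $q/r^2\le a+1\le q/r$. Apply Theorem 2 with $M=r$, and Theorem 5(3) with $y=q/r$ and $w=(a+1)r$. This gives
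$$\frac{ar^2}{1+2ar/q}\le E_q(3,d)\le(a+1)r^2 .$$
The ratio of the two sides tends to $1$ when $a\to\infty$ and $ar/q\to0$.

Table I compares the bounds numerically.

**Table I.** Bounds on $E_q(3,d)$ for $q=4096$ and large $d\equiv aq+t\pmod{q^2}$

| $(a,t)$ | Bound (1) from [1] | New lower bound | Construction |
|---|---|---|---|
| $(0,4095)$ | 8 191 | 8 390 656 (Theorem 1) | 8 390 656 (Example 1) |
| $(3,1)$ | 6 | 111 (Theorem 4) | 256 (Theorem 5(3), $r=2$, $y=w=128$) |
| $(15,15)$ | 256 | 3 719 (Theorem 4) | 4 096 (Example 3) |
| $(256,4095)$ | 1 056 511 | 15 728 640 (Theorem 3) | 16 777 216 (Theorem 5(1)) |

### D. Dependence on the field

The subfield hypothesis in Theorem 5(3) reflects a real difference between fields. To show this we use a theorem of Stevens and de Zeeuw [21, Theorem 3]. It states that $m$ points and $l$ lines in $\mathbb F_p^2$, with $m^{7/8}<l<m^{8/7}$ and $m^{-2}l^{13}\ll p^{15}$, have $O(m^{11/15}l^{11/15})$ incidences. Here $\ll$ means "at most an absolute constant times".

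**Theorem 6.** *Let $q\ge4$, $d>(q-1)q^2$ and $d\equiv q+\lfloor\sqrt q\rfloor-1\pmod{q^2}$.*

1. *If $q$ is a power of $4$, then $q-\sqrt q\le E_q(3,d)\le2q$.*
2. *If $q$ is prime, then $E_q(3,d)\ge c\,q^{23/22}$ for an absolute constant $c>0$.*

*Proof.* Here $a=1$ and $t=\lfloor\sqrt q\rfloor-1$. Griesmer codes with these parameters exist by Theorem 5(1). The first statement follows from Theorem 4 and from Theorem 5(3) with $y=r=\sqrt q$ and $w=2\sqrt q$.

For the second statement, we may assume that the prime $q$ is sufficiently large. Let $C$ be a Griesmer code and $z=|Z(C)|$. There is nothing to prove if $z\ge q^{11/10}$, so assume otherwise.

Choose $q$ endpoint lines in the projective plane of $C$, and take any other line as the line at infinity. By Theorem 1, each chosen line contains at least $t$ affine points of $Z(C)$. Enlarge the affine part of $Z(C)$ to a set of $m=\max\{z,q\}$ affine points. Then $m^{7/8}<q<m^{8/7}$ and $m^{-2}q^{13}\le q^{11}$. The incidence theorem gives
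$$qt=O\big((mq)^{11/15}\big).$$
Hence $m=\Omega(q^{23/22})$, which forces $m=z$ for sufficiently large $q$. ∎

## V. Conclusion

The minimum-weight codewords of a Griesmer code determine all forms of degree $t$. This gives a bound over every field whose extremal codes are exactly the MDS codes juxtaposed with simplex codes. For large $d$ in the ranges of Section IV, incidence counts and the subgroup construction give either the asymptotic value or the order of the least error coefficient. Two questions remain open.

- Let $q$ be prime, and let $a\ge1$ and $t$ be fixed. For large $d\equiv aq+t\pmod{q^2}$, we know only that $E_q(3,d)$ is $\Omega(\sqrt q)$ and $O(q)$. Is its order $q$?
- Suppose that $d_0=t$ and that no $[t+k-1,k,t]_q$ MDS code exists. Then (3) is strict. How large is the gap for fixed $k$ and growing $q$?
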